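# The worst-case price of causality for optimal frequency regulation in stiff, lossless, nonlinear power grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under time-varying demand, a power grid cannot in general combine zero frequency deviation with optimal dispatch. We compare feedback with schedules computed from the entire future demand. We use the lossless flux-decay model with controllable generation in every area, and a quadratic cost whose frequency weights are inversely proportional to the generation cost coefficients. The schedules stay inside a region where the network energy is strongly convex, have bounded errors, and increase the Hessian of this energy at a relative rate of at most $\rho$. A distributed controller that measures only frequencies attains the cost ratio
$$1+\big(\sqrt{1+b^2}-b\big)^2,\qquad b=a-\tau\rho/2,$$
where $a$ and $\tau$ are the normalized damping and inertia. The bound has an error that vanishes for stiff networks and fast averaging, and an additive term caused by changes of the total demand. On long, stiff rings with constant voltages, no causal controller has a smaller ratio. The ratio is at most $2$ for $\rho=0$, but grows like $(\tau\rho)^2$.

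## 1. Introduction

The generation in a power grid has to follow the demand, and it should be shared among the control areas at least cost. For constant demand, distributed controllers achieve both goals at the nominal frequency. For time-varying demand there is a conflict. Optimal dispatch requires the power flows to change, and the voltage angles that carry them move only when the frequencies of the areas differ.

Trip, Bürger and De Persis [1] made this precise for the flux-decay model with constant excitation. Exact optimal regulation requires the varying part of the demand to lie in a single direction, fixed by the costs. They closed by asking about optimal regulation when some frequency variation is permitted.

Once both errors carry a cost, a natural benchmark is a schedule chosen with knowledge of the whole demand. The worst ratio between the cost of a controller and the cost of such a schedule is its *competitive ratio*. The smallest ratio that a causal controller can attain is the *price of causality*. This paper determines its worst case over stiff nonlinear networks, for schedules with a prescribed stiffening rate.

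*Literature review.* The internal model approach of [1] has been extended to nonlinear exosystems, with approximately optimal dispatch [2], and to exosystems with unknown parameters [3]. Robustness and tracking bounds appear in [4], [5], and [6] compares controllers numerically with a centralized optimal control. These works do not give a competitive ratio.

For linear systems, competitive controllers are constructed in [7], and the optimal ratio is expressed through Riccati equations in [8]. Simple optimal controllers for linear lossless networks are derived in [9]. The value of our ratio at $\rho=0$ belongs to this linear theory, and we claim no novelty for it.

For nonlinear grids, the passivity properties in [1], [10], [11] are relative to equilibria. A Bregman function with a moving reference is used for finite-horizon error bounds in [12]. We use the Bregman storage of [1], [10], a cross term of the kind used in [4], and classical scattering variables [13]. Our estimator of the total demand follows the idea of [14]. The lower bound uses parametric resonance [15].

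*Main contribution.* Let $a$ be a lower bound on the normalized damping and $\tau$ an upper bound on the normalized inertia. Let $\rho$ bound the relative rate at which a schedule increases the Hessian of the network energy. Define
$$b=a-\frac{\tau\rho}{2},\qquad K=\sqrt{1+b^2}-b. \tag{1}$$
For the model and cost of Section 2 we prove the following.

(i) Near a moving solution, the network is incrementally passive up to a small error, once its damping $a$ is replaced by $b$. The number $b$ may be negative (Theorem 1).

(ii) A distributed controller with droop gain $K$ keeps the network secure and has ratio $1+K^2+O(\varepsilon)$ against admissible schedules, apart from a term due to changes of the total demand (Theorem 2). Here $\varepsilon$ is small when the averaging is fast and either the network is stiff or the schedule's errors and $\rho$ are small. The power flows may change by large amounts. No exosystem, forecast or line parameter is used.

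(iii) For every $\rho>0$, the constant $1+K^2$ cannot be lowered, even by a centralized controller that knows the model, the state and the past demand. This holds already on long, stiff rings with constant voltages (Theorem 3).

(iv) On these rings the controllers of [1] have unbounded ratio as soon as $\tau\rho>2a$ (Corollary 2).

Section 2 introduces the model and the cost. Section 3 establishes incremental passivity along time-varying solutions, and Section 4 turns it into a comparison of costs. Section 5 presents the controller, Section 6 proves the lower bound, and Section 7 concludes.

## 2. System model

Consider $n$ areas connected by lossless lines. The graph is connected and has incidence matrix $D$. Let $\eta=D^T\delta$ be the angle differences, $\omega$ the frequency deviations and $V$ the voltages. The flux-decay model is
$$
\begin{aligned}
\dot\eta&=D^T\omega,\\
M\dot\omega&=u-P(t)-A\omega-\sigma D\nabla_\eta W(\eta,V),\\
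T\dot V&=-\nabla_VW(\eta,V),
\end{aligned}\tag{2}
$$
with network energy
$$W(\eta,V)=\tfrac12V^TE(\eta)V-\overline E_{fd}^{\,T}V .$$
The matrices $M>0$, $T>0$ and $A\ge0$ are diagonal, and the excitation $\overline E_{fd}$ is constant. The symmetric matrix $E(\eta)$ has a constant diagonal. Its entry $E_{ij}$ is $-B_{ij}\cos\eta_l$ if line $l$ joins $i$ and $j$, and zero otherwise. The generation $u$ and the demand $P$ are measurable and locally bounded.

For $\sigma=1$ this is the model of [1]. The *stiffness* $\sigma\ge1$ appears when all reactances are divided by $\sigma$. We include the case of constant voltages, in which $V$ and its equation are deleted.

Write $x=(\eta,V)\in\mathcal X=\operatorname{im}D^T\times\mathbb R^n$, and let $H(x)$ be the Hessian of $W$ as a quadratic form on $\mathcal X$.

**Assumption 1.** The set $\mathcal S\subset\mathcal X$ is compact and convex, and $H(x)>0$ on $\mathcal S$. The set $\mathcal S_0$ is a compact subset of its interior.

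This is the Hessian condition of [1], imposed on a region instead of a point. With constant voltages, one may take the sets $|\eta_l|\le\gamma$ and $|\eta_l|\le\gamma_0$, for any $0<\gamma_0<\gamma<\pi/2$.

A solution is *secure* if it stays in $\mathcal S$. Solutions that are compared start from the same state of rest, meaning $\omega(0)=0$ and $\dot V(0)=0$.

### 2.1. Generation and frequency costs

The generation cost is $\frac12u^TQu$ with $Q=\operatorname{diag}(q_i)>0$. The optimal dispatch and its marginal price are
$$\overline u(t)=Q^{-1}\mathbf 1\lambda(t),\qquad \lambda(t)=\frac{\mathbf 1^TP(t)}{\mathbf 1^TQ^{-1}\mathbf 1}.$$
If the imbalance is settled at this price, the excess cost is
$$\tfrac12u^TQu-\lambda\mathbf 1^T(u-P)-\tfrac12\overline u^TQ\overline u=\tfrac12(u-\overline u)^TQ(u-\overline u).$$
We add the penalty $\frac12k^2\omega^TQ^{-1}\omega$, where $k>0$ is arbitrary. Each frequency is thus weighted by the share of its area in the optimal dispatch. Put
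$$G=kQ^{-1},\qquad w=G^{-1/2}(u-\overline u),\qquad y=G^{1/2}\omega,\qquad z=(w,y).$$
The total cost up to time $t$ is $\frac k2\|z\|_t^2$, where $\|\cdot\|_t$ is the norm of $L^2(0,t)$. The numbers $a\ge0$ and $\tau>0$ in (1) are any numbers with
$$A\ge aG,\qquad M\le\tau G .$$

### 2.2. Schedules

A *schedule* is a solution of (2) whose input may depend on the whole demand. A solution has *stiffening rate at most $\rho$* if
$$\tfrac{d}{dt}H(x(t))\le\rho\,H(x(t)).$$
A schedule $(x^*,z^*)$ is *$(R,\rho)$-admissible* if it stays in $\mathcal S_0$, satisfies $|z^*(t)|\le R$, and has stiffening rate at most $\rho$.

**Remark 1.** With constant voltages, the rate condition holds if no synchronizing coefficient $\cos\eta_l$ grows at a relative rate above $\rho$. In particular, if $|\eta_l|\le\gamma_0$ and $|\omega_i-\omega_j|\le\overline\omega$ on every line, it holds with $\rho=\overline\omega\tan\gamma_0$. An admissible schedule can travel across $\mathcal S_0$, so its demand can vary by amounts of order $\sigma$. The demand can also be discontinuous.

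In Sections 3–5 we fix an arbitrary $\overline R>0$ and consider numbers
$$0<R\le\overline R,\qquad 0\le\rho\le\overline R,\qquad \varepsilon\ge\frac{R+\rho}{\sqrt\sigma}. \tag{3}$$
Positive constants $c,C,C_1,\dots$ may depend on $D,M,A,T,W,Q,k,a,\tau,\mathcal S,\mathcal S_0$ and $\overline R$. They do not depend on $\sigma,R,\rho,\varepsilon$, the demand or the horizon. Differential inequalities hold almost everywhere.

## 3. Incremental passivity along time-varying solutions

We first bound the speed of a secure solution.

**Lemma 1.** *A secure solution with $|y|\le R$ satisfies $|\dot x|\le CR$. Its stiffening rate is therefore at most $CR$.*

*Proof.* Differentiating the voltage equation gives
$$T\ddot V=-H_{VV}\dot V-H_{V\eta}D^T\omega .$$
Since $H_{VV}\ge cI$, we get $\frac{d}{dt}\dot V^TT\dot V\le-c\,\dot V^TT\dot V+CR^2$. As $\dot V(0)=0$, this bounds $\dot V$. The bound on $\dot\eta$ is immediate. The last claim follows because $H\ge cI$ and the third derivatives of $W$ are bounded on $\mathcal S$. ∎

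Consider two secure solutions for the same demand. Call one the reference, mark it by a superscript $r$, and let $\Delta$ denote the other solution minus the reference. Define
$$
\begin{aligned}
W_\Delta&=W(x)-W(x^r)-\nabla W(x^r)^T\Delta x,\\
N&=\Delta x^T\big(\nabla W(x)-\nabla W(x^r)\big),\\
\mathcal E&=|\Delta y|^2+\sigma|\Delta x|^2 .
\end{aligned}
$$
By Assumption 1, both $W_\Delta$ and $N$ lie between $c|\Delta x|^2$ and $C|\Delta x|^2$.

Let $e$ be the unique vector with $D^Te=\Delta\eta$ and $\mathbf 1^TMe=0$. For $p\ge0$, introduce the storage function
$$S_p=\tfrac12\Delta\omega^TM\Delta\omega+\sigma W_\Delta+p\Big(e^TM\Delta\omega+\tfrac\sigma2\Delta V^TT\Delta V\Big).$$

**Theorem 1.** *Let Assumption 1 and (3) hold. There are constants $\varepsilon_0,s_0,c_0>0$ such that the following statements hold whenever $\varepsilon\le\varepsilon_0$ and $|y^r|\le R$.*

*(a) For a suitable $p$, the function $\widetilde S=S_p$ satisfies $c\mathcal E\le\widetilde S\le C\mathcal E$ and*
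$$\dot{\widetilde S}\le-c\mathcal E+C|\Delta z|^2 .$$

*(b) Suppose that the reference has stiffening rate at most $\rho$, and let $\varepsilon\le s\le s_0$. Then $S=S_{\rho/2+s}$ satisfies $c\mathcal E\le S\le C\mathcal E$. At the times when*
$$(R+\rho)|\Delta x|\le c_0s, \tag{4}$$
*it also satisfies*
$$\dot S\le\Delta w^T\Delta y-b|\Delta y|^2+Cs|\Delta z|^2-\tfrac s2\sigma N . \tag{5}$$
*The constants do not depend on $s$.*

*Proof.* Direct differentiation gives $\dot W_\Delta=(\Delta\nabla W)^T\Delta\dot x+\Psi$, where
$$\Psi=(\dot x^r)^T\big(\nabla W(x)-\nabla W(x^r)-H(x^r)\Delta x\big).$$
The demand cancels in the difference of the two solutions, so (2) yields
$$\frac d{dt}\Big(\tfrac12\Delta\omega^TM\Delta\omega+\sigma W_\Delta\Big)=\Delta w^T\Delta y-\Delta\omega^TA\Delta\omega-\sigma\Delta\dot V^TT\Delta\dot V+\sigma\Psi. \tag{6}$$

The vector $\dot e$ is an $M$-orthogonal projection of $\Delta\omega$. Hence $\dot e^TM\Delta\omega\le\Delta\omega^TM\Delta\omega\le\tau|\Delta y|^2$, and
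$$\frac d{dt}\Big(e^TM\Delta\omega+\tfrac\sigma2\Delta V^TT\Delta V\Big)\le\tau|\Delta y|^2+e^T(\Delta u-A\Delta\omega)-\sigma N .$$
Since $|e|\le C\sqrt N$, we obtain
$$\dot S_p\le\Delta w^T\Delta y-(a-p\tau)|\Delta y|^2+\frac{Cp}{\sqrt\sigma}\sqrt{\sigma N}\,|\Delta z|+\sigma(\Psi-pN). \tag{7}$$

The only indefinite term of $S_p$ is bounded by $Cp\,\sigma^{-1/2}\mathcal E$. We can therefore fix $s_0$ such that $c\mathcal E\le S_p\le C(1+p)\mathcal E$ whenever $p/\sqrt\sigma\le2s_0$.

For (a), Lemma 1 gives $\Psi\le C'RN$. Take $p=C'R+s_0$. For small $\varepsilon_0$ we have $p/\sqrt\sigma\le2s_0$. Young's inequality in (7) gives $\dot S_p\le C|\Delta z|^2-\frac{s_0}{2}\sigma N$, which implies the claim.

For (b), Taylor's formula, Lemma 1 and the rate condition give
$$\Psi\le\tfrac12\Delta x^T\Big(\tfrac d{dt}H(x^r)\Big)\Delta x+CR|\Delta x|^3\le\tfrac\rho2N+C(R+\rho)|\Delta x|^3 .$$
Under (4), with $c_0$ small, this is at most $(\rho/2+s/4)N$. For $p=\rho/2+s$ we have $p/\sqrt\sigma\le2s$. The last two terms of (7) are then at most
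$$Cs\sqrt{\sigma N}\,|\Delta z|-\tfrac{3s}4\sigma N\le Cs|\Delta z|^2-\tfrac s2\sigma N .$$
Since $a-p\tau=b-s\tau$, inequality (5) follows. ∎

**Remark 2.** The term $\Psi$ vanishes when the reference is an equilibrium, which is the case treated in [1]. Along a moving reference, stiffening feeds the potential energy of the difference at relative rate up to $\rho$. The cross term converts this gain into the negative damping $\tau\rho/2$.

## 4. Comparing the costs of two solutions

The gain in (1) satisfies $1-K^2=2bK$ and $c\le K\le C$. Define
$$\xi=\frac{y-Kw}{\sqrt{1+K^2}},\qquad \zeta=\frac{w+Ky}{\sqrt{1+K^2}} .$$
Expanding the squares shows that
$$|z|^2=|\xi|^2+|\zeta|^2,\qquad 2K\big(w^Ty-b|y|^2\big)=K^2|\zeta|^2-|\xi|^2 .$$
Thus (5) becomes
$$2K\dot S\le(K^2+C_1s)|\Delta\zeta|^2-(1-C_1s)|\Delta\xi|^2-Ks\sigma N. \tag{8}$$
We decrease $s_0$ and $\varepsilon_0$ so that $C_1s_0\le\frac12$ and $\varepsilon_0\le s_0$.

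The next result shows that a solution with small $\zeta$ is competitive. Its proof combines the two storage functions, so the solutions need not be close.

**Proposition 1.** *Let Assumption 1 and (3) hold, with $\varepsilon$ sufficiently small. Let $z$ and $z^*$ belong to secure solutions for the same demand, with $|z|\le R$. Suppose that at least one of these solutions has both $|y|\le R$ and stiffening rate at most $\rho$. Then, for every $t$,*
$$\|z\|_t\le\big(\sqrt{1+K^2}+C\varepsilon\big)\big(\|z^*\|_t+2\|\zeta\|_t\big).$$

*Proof.* Use the solution with the two properties as the reference in Theorem 1. For $s\in[\varepsilon,s_0]$, to be chosen below, put
$$\kappa^2=\frac{K^2+C_1s}{1-C_1s},\qquad m_0=\frac{2K(1+\kappa^{-2})}{1-C_1s}.$$
Then $c\le m_0\le C$. Under (4), inequality (8) gives
$$m_0\dot S\le(1+\kappa^2)|\Delta\zeta|^2-(1+\kappa^{-2})|\Delta\xi|^2 .$$
Young's inequality gives $|\xi|^2\le(1+\kappa^2)|\xi^*|^2+(1+\kappa^{-2})|\Delta\xi|^2$. Consequently, under (4),
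$$
\begin{aligned}
|z|^2+m_0\dot S&\le(1+\kappa^2)\big(|\xi^*|^2+|\Delta\zeta|^2\big)+|\zeta|^2\\
&\le(1+\kappa^2)\big(|z^*|+2|\zeta|\big)^2 .
\end{aligned}\tag{9}
$$

By Theorem 1, there is a constant $m_1>0$, independent of $s$, such that $m_1\widetilde S\le\frac12m_0S$ and
$$m_1\dot{\widetilde S}\le-c\mathcal E+\tfrac12|\Delta z|^2\le-c\mathcal E+R^2+|z^*|^2 .$$
Define
$$\Phi=\min\{m_0S,\ m_1\widetilde S+C_2R^2\}.$$
This function is absolutely continuous. At almost every time, its derivative equals that of a branch attaining the minimum.

Where the second branch is active, $\mathcal E\ge cC_2R^2$. If $C_2$ is large enough, independently of $s$, then $|z|^2+\dot\Phi\le|z^*|^2$ there.

Where the first branch is active, $m_0S\le2C_2R^2$, and hence $|\Delta x|\le CR/\sqrt\sigma\le C\varepsilon$. Since $R+\rho\le2\overline R$, condition (4) holds there if $s$ is a sufficiently large constant multiple of $\varepsilon$. Fix this $s$. It is at most $s_0$ for small $\varepsilon$.

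Thus (9) holds at almost all times with $\dot\Phi$ in place of $m_0\dot S$. Integrate, using $\Phi(0)=0$ and $\Phi\ge0$. The claim follows from Minkowski's inequality and $1+\kappa^2=(1+K^2)/(1-C_1s)$. ∎

## 5. Economically efficient frequency regulation in the presence of unmodelled demand

The equation $\zeta=0$ is the feedback law $u_i=q_i^{-1}(\lambda-kK\omega_i)$. Since the price $\lambda$ is not measured, the areas estimate it together.

**Assumption 2.** The communication graph is undirected and connected.

Let $L$ be its Laplacian and $\mathcal N_i$ the set of neighbors of area $i$. For gains $\alpha,\beta>0$, consider
$$
\begin{aligned}
\dot\phi_i&=\alpha q_i\sum_{j\in\mathcal N_i}(\phi_j-\phi_i)+2\beta(q_iM_i\omega_i-\phi_i)-(q_iA_i+kK)\omega_i,\\
\dot\theta_i&=\alpha q_i\sum_{j\in\mathcal N_i}(\theta_j-\theta_i)-\beta^2(q_iM_i\omega_i-\phi_i),\\
u_i&=q_i^{-1}(\theta_i-kK\omega_i),
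\end{aligned}\tag{10}
$$
with $\phi(0)=0$ and $\theta(0)=\lambda_0\mathbf 1$. Apart from the common gains, each area uses only its own parameters, its own frequency and the states of its neighbors.

Let $\hat\lambda$ solve
$$\ddot{\hat\lambda}+2\beta\dot{\hat\lambda}+\beta^2\hat\lambda=\beta^2\lambda,\qquad \hat\lambda(0)=\lambda_0,\quad\dot{\hat\lambda}(0)=0, \tag{11}$$
and put
$$d_\beta=\sqrt{\mathbf 1^TQ^{-1}\mathbf 1/k}\;(\hat\lambda-\lambda).$$
This error depends on the demand only through its total. If $\lambda$ is Lipschitz and $\lambda_0=\lambda(0)$, then $\lambda-\hat\lambda$ is the convolution of $\dot\lambda$ with $(1+\beta t)e^{-\beta t}$. In that case
$$\|d_\beta\|_t\le\frac C\beta\|\dot\lambda\|_t,\qquad \sup|d_\beta|\le\frac C\beta\sup|\dot\lambda| .$$
In particular, $d_\beta$ then vanishes if the demand only shifts between areas.

**Lemma 2.** *Let Assumption 2 hold. Along (2), (10) we have $|w+Ky|\le|d_\beta|+|\tilde d|$ for a signal $\tilde d$ with*
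$$\|\tilde d\|_t\le\frac{C_\beta}\alpha\|y\|_t,\qquad \sup_{[0,t]}|\tilde d|\le\frac{C_\beta}\alpha\sup_{[0,t]}|y| .$$
*The constant $C_\beta$ depends also on $\beta$ and the communication graph, but not on $\alpha$.*

*Proof.* Define
$$\theta_{\rm av}=\frac{\mathbf 1^TQ^{-1}\theta}{\mathbf 1^TQ^{-1}\mathbf 1},\qquad \nu=\frac{\mathbf 1^T(M\omega-Q^{-1}\phi)}{\mathbf 1^TQ^{-1}\mathbf 1}.$$
Since $\mathbf 1^TD=0$ and $\mathbf 1^TL=0$, we have
$$\dot\theta_{\rm av}=-\beta^2\nu,\qquad \dot\nu=\theta_{\rm av}-\lambda-2\beta\nu .$$
Hence $\theta_{\rm av}$ solves (11).

Use the inner product defined by $Q^{-1}$, and let $\Pi$ be the orthogonal projection onto the complement of $\mathbf 1$. Then
$$w+Ky=(kQ)^{-1/2}(\theta-\lambda\mathbf 1)=(kQ)^{-1/2}\big((\hat\lambda-\lambda)\mathbf 1+\Pi\theta\big).$$
Take $\tilde d=(kQ)^{-1/2}\Pi\theta$.

The matrix $QL$ is self-adjoint, commutes with $\Pi$, and is bounded below by some $\lambda_c>0$ on its range. Thus $\Pi\phi$ is the zero-state response of a system with decay rate at least $2\beta$ to an input bounded by $C(1+\beta)|y|$. Similarly, $\Pi\theta$ has decay rate at least $\alpha\lambda_c$ and input bounded by $C\beta^2(|\Pi\phi|+|y|)$. Young's convolution inequality gives both estimates, with $C_\beta=C\beta(1+\beta)/\lambda_c$. ∎

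We can now state the upper bound.

**Theorem 2.** *Let Assumptions 1 and 2 hold. There are constants $\varepsilon_0,C>0$ with the following property. Let (3) hold with $\varepsilon\le\varepsilon_0$, and let $\alpha\ge C_\beta/\varepsilon$. Consider any demand on $[0,t_f]$ that has an $(R,\rho)$-admissible schedule and satisfies $|d_\beta|\le R$. Then:*

*(a) The closed loop (2), (10) is secure on $[0,t_f]$, and $|z|\le CR$.*

*(b) For every $(R,\rho)$-admissible schedule $z^*$ and every $t\le t_f$,*
$$\|z\|_t\le\big(\sqrt{1+K^2}+C\varepsilon\big)\big(\|z^*\|_t+2\|d_\beta\|_t\big). \tag{12}$$

*(c) If the closed loop itself has stiffening rate at most $\rho$, then (12) holds for every secure schedule.*

*Proof.* Take an admissible schedule as the reference, and let $s=s_0$. Consider the maximal initial interval on which the closed loop is secure and (4) holds. While $x\in\mathcal S$, the other states obey linear equations with bounded inputs, so they cannot escape in finite time.

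On this interval, (8) and $C_1s_0\le\frac12$ give
$$2K\dot S\le(K^2+1)|\Delta\zeta|^2-\tfrac12|\Delta z|^2-Ks_0\sigma N\le C|\Delta\zeta|^2-cS .$$
Since $S(0)=0$, Lemma 2 implies
$$\sup\sqrt{\mathcal E}\le C\sup|\Delta\zeta|\le C\big(2R+\varepsilon\sup|y|\big)\le CR+C\varepsilon\sup\sqrt{\mathcal E}.$$
For small $\varepsilon_0$ the last term can be absorbed. This gives $|\Delta y|\le CR$ and $|\Delta x|\le C\varepsilon$.

After a further decrease of $\varepsilon_0$, the state stays in the interior of $\mathcal S$ and (4) holds strictly. The interval is therefore all of $[0,t_f]$. Lemma 2 now bounds $w$, which proves (a).

For (b) and (c), apply Proposition 1 with $R$, $\overline R$ and $\varepsilon$ enlarged by the constant factor from (a). Lemma 2 gives $\|\zeta\|_t\le\|d_\beta\|_t+\varepsilon\|z\|_t$. Absorbing the last term yields (12). ∎

When the permitted variations are small, neither stiffness nor a rate restriction on the benchmark is needed.

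**Corollary 1.** *Let Assumptions 1 and 2 hold, let $\sigma\ge1$, and let $R$ be sufficiently small. Suppose that some schedule stays in $\mathcal S_0$ with $|z|\le R$, that $|d_\beta|\le R$, and that $\alpha\ge C_\beta/R$. Tune (10) with $\rho$ equal to a suitable constant multiple of $R$. Then the closed loop is secure, and every secure schedule satisfies*
$$\|z\|_t\le(\sqrt2+CR)\big(\|z^*\|_t+2\|d_\beta\|_t\big).$$

*Proof.* Take $\overline R=1$. The constant in Theorem 2(a) does not depend on $\rho\le1$. By Lemma 1, one choice $\rho=C'R$ therefore bounds the stiffening rates of both the given schedule and the closed loop. Apply Theorem 2(c) with $\varepsilon=(1+C')R$, and note that $K\le1+\tau\rho$. ∎

**Remark 3.** If the total demand is measured, one can set $\theta=\lambda\mathbf 1$. Then $\zeta=0$, and the same proofs apply with $d_\beta=0$.

## 6. A matching limitation for all causal controllers

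Consider a ring of $n$ identical areas with constant voltages, where
$$q_i=k,\qquad M=\tau I,\qquad A=aI,\qquad W=-\sum_l\cos\eta_l .$$
Fix any $0<\gamma_0<\gamma<\pi/2$, and let $\mathcal S_0$ and $\mathcal S$ be the corresponding angle boxes. The dynamics are
$$\mathcal F(\delta):=\tau\ddot\delta+a\dot\delta+\sigma D\sin(D^T\delta)=u-P .$$
We use demands with $\mathbf 1^TP=0$, so that $z=(u,\dot\delta)$. Adding a common constant to all $u_i$ and $P_i$ changes nothing.

**Theorem 3.** *Let $a\ge0$, $\tau>0$, $\rho>0$ and $0<r<1+K^2$. There is a constant $C$ such that, for every even $n\ge C$ and every $\sigma\ge Cn^2$, the ring has*

- *a state of rest and times $t_0<t_f$,*
- *two demands $P^\pm$ with zero total that coincide before $t_0$, and*
- *$(Cn,\rho)$-admissible schedules $z^\pm$ for these demands,*

*with the following property. Any two solutions $\hat z^\pm$ for $P^\pm$ that coincide before $t_0$ satisfy*
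$$\|\hat z^+\|_{t_f}^2+\|\hat z^-\|_{t_f}^2>r\big(\|z^+\|_{t_f}^2+\|z^-\|_{t_f}^2\big). \tag{13}$$

A causal controller produces such a pair of solutions, whatever it measures. Its ratio therefore exceeds $r$ on one of the two demands. Taking expectations in (13) extends this to randomized controllers.

*Proof.* We place $t_0$ at the time origin and start at a negative time. In this proof, constants are independent of $n$ and $\sigma$.

The construction superimposes two motions. The first alternates from area to area and modulates the stiffness of all lines. The second is a long wave, which dominates the cost but contributes little to the stiffening rate.

*Step 1: the modulation.* Let $\pi_0\ge0$ be a smooth, even, $\pi$-periodic function with mean one, concentrated near $\pi/2$ modulo $\pi$. For $0<\rho'<\rho$, put
$$g(s)=\rho'\int_0^s(1-\pi_0),\qquad \rho_1=\frac1\pi\int_0^\pi g'(s)\cos2s\,ds .$$
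Then $g$ is odd and $\pi$-periodic, $g'\le\rho'<\rho$, and $\rho_1$ can be made arbitrarily close to $\rho$. Writing $\langle\cdot\rangle$ for the mean over a period, oddness and integration by parts give
$$\langle g\cos^2\rangle=\langle g\sin^2\rangle=0,\qquad\langle g\sin\cos\rangle=\rho_1/4. \tag{14}$$
Define $b_1$ and $K_1$ by (1) with $\rho_1$ in place of $\rho$. Fix $g$ so that $r<1+K_1^2$.

*Step 2: a scalar problem.* For a scalar function $\psi$, put
$$f=2\tau\dot\psi+b_1\psi,\qquad I(\psi)=\int(f^2+\psi^2).$$
Since $1-K_1^2=2b_1K_1$,
$$f^2+\psi^2=(f+K_1\psi)^2-2\tau K_1\tfrac d{dt}\psi^2=\Big(f-\frac\psi{K_1}\Big)^2+\frac{2\tau}{K_1}\tfrac d{dt}\psi^2 . \tag{15}$$
For $\psi\in H^1(0,t_1)$, integrate the first identity up to a point where $\psi^2\le I(\psi)/t_1$. This gives
$$I(\psi)\ge\frac{2\tau K_1}{1+2\tau K_1/t_1}\,\psi(0)^2. \tag{16}$$

Next consider the function on $\mathbb R\setminus\{0\}$ given by
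$$\frac{e^{-|t|\sqrt{1+b_1^2}/(2\tau)}}{1+K_1^2}\times\begin{cases}K_1^2,&t<0,\\-1,&t>0.\end{cases}$$
It has a downward jump of size one. It satisfies $f=\psi/K_1$ on the left and $f=-K_1\psi$ on the right. By (15), its cost over the two half-lines is $2\tau K_1/(1+K_1^2)$.

Approximating it in $H^1$ on each half-line, we obtain a large $t_1$ and a function $\chi$, smooth on $[-t_1,0]$ and on $[0,t_1]$, that vanishes near $-t_1$ and satisfies
$$\chi(0^-)-\chi(0^+)=1,\qquad\dot\chi(0^\pm)=0,\qquad rI(\chi)<\frac{2\tau K_1}{1+2\tau K_1/t_1}. \tag{17}$$
Extend $\chi$ by zero to the left.

*Step 3: the demands and schedules.* Let
$$o_j=\tfrac12(-1)^j,\qquad v_j=\sqrt{2/n}\,\cos(2\pi j/n).$$
For even $n\ge4$, the vectors $\mathbf 1,o,v$ are orthogonal. Moreover,
$$|v|=1,\qquad DD^Tv=\Lambda v,\quad\Lambda=4\sin^2(\pi/n),\qquad |D^Tv|_\infty\le Cn^{-3/2}.$$
Fix $\mu_0\in(0,\gamma_0)$ and define $\Omega$ by $\tau\Omega^2=\sigma\Lambda\cos\mu_0$. Then $\sigma$ is comparable to $n^2\Omega^2$. All limits below are taken as $n,\Omega\to\infty$.

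Define $\mu(t)$ near $\mu_0$ by
$$\cos\mu(t)=\cos\mu_0\,\big(1+g(\Omega t)/\Omega\big).$$
Then $\mu=\mu_0+O(1/\Omega)$ and $\dot\mu=O(1)$. Every entry of $\eta^0=\mu D^To$ has absolute value $\mu$. The linearization of $\mathcal F$ at $\mu o$ therefore acts on multiples of $v$ through the scalar operator
$$\mathcal LX=\tau\ddot X+a\dot X+\tau\big(\Omega^2+\Omega g(\Omega t)\big)X .$$

Let $h$ solve
$$h''+h=\tfrac{\rho_1}2\sin s-g(s)\cos s,\qquad h(0)=h'(0)=0 .$$
By (14), the right-hand side is orthogonal to $\sin$ and $\cos$, so $h$ is $2\pi$-periodic. Put
$$X(t)=\frac{\chi(t)}\Omega\Big(\cos\Omega t+\frac{h(\Omega t)}\Omega\Big).$$
For $t\ne0$, differentiation gives
$$\dot X=-\chi\sin\Omega t+O(1/\Omega),\qquad \mathcal LX=-(2\tau\dot\chi+b_1\chi)\sin\Omega t+O(1/\Omega). \tag{18}$$
Let $Y=X$ for $t<0$ and $Y=X+1/\Omega$ for $t>0$. By (17), $Y$ is continuously differentiable. Define
$$\delta^\pm=\mu o\pm nYv,\qquad
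u^\pm=\begin{cases}\pm\frac12\big(\mathcal F(\delta^+)-\mathcal F(\delta^-)\big),&t<0,\\[2pt] \pm n(\mathcal LX)v,&t>0,\end{cases}$$
and let $P^\pm=u^\pm-\mathcal F(\delta^\pm)$.

These are exact solutions. Their demands have zero total and coincide for $t<0$. We start at a time in $[-t_1-\pi/\Omega,-t_1]$ at which $g'(\Omega t)=0$. Both schedules are then in the same state of rest. We stop at $t_1$.

For $t<0$,
$$u^+=n(\tau\ddot X+a\dot X)v+\sigma\cos\mu\;D\sin(nXD^Tv).$$
The entries of $nXD^Tv$ are $O(n^{-1/2}/\Omega)$. Replacing the sine by its argument therefore changes this vector by at most $C\sigma\sqrt n\,(n^{-1/2}/\Omega)^3=O(n/\Omega)$ in norm. Hence $u^\pm=\pm n(\mathcal LX)v+O(n/\Omega)$ throughout.

The alternating motion contributes only $\dot\mu^2|o|^2=O(n)$ to $|z^\pm|^2$. By (18),
$$|z^\pm|\le Cn,\qquad n^{-2}\int|z^\pm|^2\longrightarrow\tfrac12I(\chi). \tag{19}$$
On every line, $\eta_l^\pm=\eta^0_l+O(n^{-1/2}/\Omega)$ and $\dot\eta^\pm_l=\dot\eta_l^0+O(n^{-1/2})$. Thus, uniformly in $l$ and $t$,
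$$|\eta_l^\pm|\to\mu_0,\qquad \tfrac d{dt}\log\cos\eta_l^\pm-g'(\Omega t)\to0 .$$
Both schedules are therefore $(Cn,\rho)$-admissible for large $n$ and $\Omega$.

*Step 4: reduction of an arbitrary solution.* Suppose that (13) fails along a sequence with $n,\Omega\to\infty$. By (19), both competing solutions satisfy $\int|\hat z^\pm|^2\le Cn^2$. Fix a sign, use the corresponding schedule as reference, and give $\hat\delta$ the same initial value as $\delta^\pm$.

While $\hat\eta\in\mathcal S$, we have
$$W_\Delta\ge\tfrac12\cos\gamma\,|\Delta\eta|^2,\qquad \Psi\le\tfrac12|\dot\eta^\pm|_\infty|\Delta\eta|^2\le CW_\Delta .$$
By (6), the function $U=\frac\tau2|\Delta\omega|^2+\sigma W_\Delta$ satisfies $\dot U\le CU+|\Delta u|^2$. Gronwall's inequality gives $U\le Cn^2$, and hence $|\Delta\eta|\le C/\Omega$. For large $\Omega$, the solution therefore never leaves $\mathcal S$, and
$$|\hat\omega|\le Cn,\qquad \sigma|\hat\eta-\eta^0|^2+\sigma|\eta^\pm-\eta^0|^2\le Cn^2. \tag{20}$$

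For $t>0$, define
$$Z=\frac{v^T\hat\delta}n\mp\frac1\Omega=\frac{v^T\Delta\delta}n\pm X .$$
Since $|v^T\Delta\delta|\le|\Delta\eta|/\sqrt\Lambda$, both $\Omega Z$ and $\dot Z$ are bounded. Taylor expansion at $\eta^0$ and (20) give
$$\sigma\sum_l\big|\sin\hat\eta_l-\sin\eta_l^\pm-\cos\mu\,\Delta\eta_l\big|\le Cn^2 .$$
Subtract the equations of the two solutions and multiply by $v^T/n$. Using $|D^Tv|_\infty\le Cn^{-3/2}$, we obtain
$$F:=\mathcal LZ=v^T\hat u/n+O(n^{-1/2}).$$
In particular, $F$ is bounded in $L^2(0,t_1)$, and
$$n^{-2}\int|\hat z|^2\ge\int_0^{t_1}(F^2+\dot Z^2)-O(n^{-1/2}). \tag{21}$$

*Step 5: passage to the limit.* Define $\psi$ and $\tilde\psi$ by
$$\Omega Z=\psi\cos\Omega t+\tilde\psi\sin\Omega t,\qquad \dot Z=-\psi\sin\Omega t+\tilde\psi\cos\Omega t .$$
Then
$$\tau\dot\psi=-\big(F-a\dot Z-\tau g(\Omega t)\,\Omega Z\big)\sin\Omega t,$$
and $\tau\dot{\tilde\psi}$ equals the same bracket times $\cos\Omega t$. Both functions are therefore bounded in $H^1(0,t_1)$.

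Pass to a subsequence, common to both signs, along which they converge uniformly and weakly in $H^1$, and along which $-2F\sin\Omega t$ converges weakly in $L^2$ to some $f$. We keep the names $\psi,\tilde\psi$ for the limits. Averaging the periodic factors with (14) gives
$$2\tau\dot\psi=f-a\psi+\tfrac{\tau\rho_1}2\psi=f-b_1\psi .$$

We have $\int\dot Z^2\to\frac12\int(\psi^2+\tilde\psi^2)$. The inequality
$$F^2\ge-2Ff\sin\Omega t-f^2\sin^2\Omega t$$
gives $\liminf\int F^2\ge\frac12\int f^2$. By (21),
$$\liminf n^{-2}\int|\hat z^\pm|^2\ge\tfrac12I(\psi^\pm). \tag{22}$$

The two solutions agree at time zero. Before the limit is taken, $\psi^\pm(0)=\Omega v^T\hat\delta(0)/n\mp1$. The limits thus differ by $2$, so $\psi^+(0)^2+\psi^-(0)^2\ge2$. Combining (22), (16) and (17) gives
$$\liminf n^{-2}\int\big(|\hat z^+|^2+|\hat z^-|^2\big)\ge\frac{2\tau K_1}{1+2\tau K_1/t_1}>rI(\chi).$$
In view of (19), this contradicts the failure of (13). ∎

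Theorems 2 and 3 match. Fix one of these rings and take $R=Cn$. The total demand is constant, so $d_\beta=0$ for $\lambda_0=0$. As $\sigma,\alpha\to\infty$, Theorem 2 bounds the ratio of (10) by $1+K^2+o(1)$, while every causal controller has ratio above $r$. The worst-case price of causality in the stiff limit is therefore exactly $1+K^2$.

**Example 1.** For $a=0$, this price tends to $2$ as $\tau\rho\to0$, equals $5$ at $\tau\rho=3/2$, and is asymptotic to $(\tau\rho)^2$ for large $\tau\rho$. Since $\rho$ in Theorem 3 is arbitrary, no finite ratio holds on all these rings against all secure schedules, however small the angle bound $\gamma$ is.

The same construction shows what happens when the droop gain is too small.

**Corollary 2.** *Let $0\le K_0<\tau\rho/2-a$. For each even $n$, choose a finite-dimensional linear time-invariant controller from $\omega$ to $u$, independent of $\sigma$, with zero initial state and direct feedthrough $-K_0I$. Then the competitive ratios of these controllers on the rings, against $(Cn,\rho)$-admissible schedules with $C$ arbitrary, are unbounded in $n$ and $\sigma$.*

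*Proof.* Let $r>0$ be arbitrary. In Step 1, choose $g$ so that $b_1+K_0<0$. In Step 2, replace the last condition of (17) by $rI(\chi)<t_1$. This is possible because $I(\chi)$ can be kept bounded as $t_1$ grows.

Suppose that the ratios are at most $r$. By (20), the output of the strictly proper part of the controller and its derivative are bounded by a number $C_n$ independent of $\sigma$. Choose the sequence so that $\Omega/C_n\to\infty$. Integration by parts shows that this part does not contribute to the weak limit $f$.

Hence $f=-K_0\psi$ and $2\tau\dot\psi=-(b_1+K_0)\psi$. Therefore $|\psi|$ is nondecreasing and $I(\psi)\ge t_1\psi(0)^2$. Using this bound in place of (16) gives the same contradiction. ∎

The controllers of [1] have $K_0=0$ for every choice of internal model, so the corollary applies when $\tau\rho>2a$. It applies to the gain $\sqrt{1+a^2}-a$, obtained by ignoring the stiffening, when $\tau\rho>2\sqrt{1+a^2}$.

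**Remark 4.** Suppose that voltages are constant and that the rate condition is replaced by $|\omega_i-\omega_j|\le\overline\omega$ on every line. Theorem 2 and Remark 1 give the upper bound with $b=a-\frac12\tau\overline\omega\tan\gamma_0$.

For a lower bound, let $g'$ in Step 1 be an even, zero-mean, smooth approximation of $\overline\omega\tan\mu_0\,\operatorname{sign}(\cos2s)$ with strictly smaller maximum modulus, and take $\mu_0$ close to $\gamma_0$. The same proof gives the lower bound with $b=a-\frac1\pi\tau\overline\omega\tan\gamma_0$. For this class the quadratic growth is established, but the exact constant remains open.

## 7. Conclusions and future work

When frequency deviation and dispatch error are traded against each other, the motion of the operating point acts as a negative damping $\tau\rho/2$. This quantity determines both an optimal droop gain and the worst-case price of causality on stiff, lossless networks. A distributed controller attains that price in the limit from frequency measurements, apart from the error made in estimating the total demand.

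The leading constant does not depend on the size or topology of the network, but the error term and the stiffness threshold in Theorem 2 do. Removing that dependence is open. So are the exact ratio for an individual network and the treatment of general frequency weights, transmission losses, turbine dynamics and generation limits.
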